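# Sharp Bounds on the Size of D.C. Decompositions for Single Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the convex parts $G,H$ of a planar location objective $F=G-H$ with $n$ attracting and repelling users can be made. Size is measured by the Lipschitz constant of $G+H$. The decomposition of Tuy, Al-Khayyal and Zhou has size of order $n$. For Weber's objective with independent uniform users in a square, half of them repelling, we prove that the least size has order $\sqrt{n\log n}$ for Euclidean distance. For $\ell_p$ distances the order is $n^{2-p}$ if $1\le p<3/2$, $\sqrt n\log n$ if $p=3/2$, and $\sqrt{n\log n}$ if $3/2<p<\infty$. For a general gauge in the same model, size $o(n)$ is possible exactly when the curvature measure of the gauge is absolutely continuous. The main tool is a new sufficient condition for a function of two variables to be d.c., which allows unbounded second derivatives.

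**Key words:** Facility location, d.c. decomposition, control function, lower bounds, gauges.

## 1. Introduction

Weber's problem loses its convexity when some users repel the facility. Chen *et al.* [7] solved it by writing the objective as a difference of convex (d.c.) functions, and Maranas and Floudas [11] gave a rectangular branch and bound method. Tuy, Al-Khayyal and Zhou [17] found a d.c. decomposition for general gauges and general attraction and repulsion functions, and built a triangular branch and bound method on it. Their decomposition treats each user separately, so its size grows like $n$ even when attraction and repulsion nearly cancel. Their random Euclidean test problems were slowest in just this case. Later bounds, such as those of Drezner and Suzuki [8] and Blanquero and Carrizosa [3], are also assembled user by user.

The choice of a best decomposition has been studied for quadratic functions by Bomze and Locatelli [4], for polynomials by Ahmadi and Hall [1], for piecewise linear functions by Brandenburg *et al.* [6], and for $C^2$ functions by Pirani [12]. A Euclidean location objective belongs to none of these classes. We know of no earlier estimate of its smallest decomposition.

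In this paper we determine how far the decomposition of [17] can be improved. For Euclidean distance, unit weights and distinct interior users, the least size lies between $\sqrt n$ and $n$, and both orders occur (Theorem 1). For the uniform random model of [17], with linear attraction and repulsion and equally many users of each kind, Theorem 3 gives the following orders.

| Distance | Least size |
|---|---|
| Euclidean, or any gauge that is $C^4$ off the origin | $\sqrt{n\log n}$ |
| $\ell_p$, $3/2<p<\infty$ | $\sqrt{n\log n}$ |
| $\ell_{3/2}$ | $\sqrt n\,\log n$ |
| $\ell_p$, $1<p<3/2$ | $n^{2-p}$ |
| Gauges whose curvature has a singular part, e.g. polyhedral gauges | $n$ |

The difficult part is to attain the lower bounds. The classical way to decompose a smooth function is to add a quadratic that dominates its Hessian (see Hartman [10]), and in our estimates this loses a factor $\sqrt{\log n}$. We show that in the plane the contributions of different length scales may be added *in square* (Theorem 2). It follows that a square Dini condition on the error of quadratic approximation implies the d.c. property. In one variable, results of this kind are classical; see Stein and Zygmund [16]. For two variables, Prudnikov [13] has proposed a test of a different kind, based on restrictions to curves, which we do not use.

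Section 2 defines the size of a decomposition, and Section 3 treats arbitrary user locations. The d.c. criterion is proved in Section 4 and applied to random problems in Section 5. Section 6 covers exponential decay and limited distances. The standard probabilistic inequalities that we invoke by name can be found in [5].

## 2. The Size of a D.C. Decomposition

Let $M=[0,1]^2$, with interior $M^\circ$. Let $h$ be a gauge, that is, a convex, positively homogeneous function on $R^2$ that is positive off the origin. Users $a^1,\dots,a^n\in M$ are divided into an attracting set $J_1$ and a repelling set $J_2$. The objective is

$$F(x)=\sum_{j\in J_1}q_j[h(x-a^j)]-\sum_{j\in J_2}q_j[h(x-a^j)],\tag{1}$$

where each $q_j$ is convex and decreasing, with $C_j:=|q_j'(0)|<\infty$. Weber's objective has $q_j(t)=\alpha_j-w_jt$.

Following [18], we call $K$ a *control function* for $F$ if $K+F$ and $K-F$ are convex. Control functions correspond to decompositions $F=G-H$ through $K=G+H$. Define

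$$\|F\|:=\inf\{\operatorname{Lip}K:\ K\text{ is a control function for }F\text{ on }M\}.$$

A similar quantity is used for regression in [15]. It is a seminorm, possibly infinite, that vanishes exactly on affine functions. By the Arzelà–Ascoli theorem it is lower semicontinuous under uniform convergence. Hence it is subadditive on uniformly convergent series and obeys Jensen's inequality.

Proposition 1 of [17] says that

$$K(x)=\sum_j\big(q_j[h(x-a^j)]+2C_jh(x-a^j)\big)\tag{2}$$

is a control function for (1). For Weber's objective this is $\sum_jw_jh(x-a^j)$ plus a constant.

REMARK. Size governs the accuracy of the bounds used in [17]. Suppose that $0\le K-\ell\le\varepsilon$ on a triangle $S$, with $\ell$ affine. Then the affine interpolants $G_S,H_S$ exceed $G,H$ by at most $\varepsilon$. If $l$ linearizes $H$ at the centroid, then $0\le H_S-l\le3\varepsilon$ on $S$, so the majorant $G_S-l$ exceeds $F$ by at most $4\varepsilon$. By Dudley's polyhedral approximation theorem [9], $M$ can be cut into $O(1+\operatorname{Lip}K/\varepsilon)$ such triangles.

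Below, $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\preceq$ is the semidefinite order. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for a two-sided bound. Constants may depend on $h$, but not on $n$.

LEMMA 1. *If $\|F\|<\infty$, then the distributional Laplacian of $F$ is a measure on $M^\circ$, and $|\Delta F|(M^\circ)\le4\|F\|$.*

*Proof.* For a control function $K$ we have $\Delta K\pm\Delta F\ge0$. Each of the measures $\partial_1^2K$ and $\partial_2^2K$ has mass at most $2\operatorname{Lip}K$. □

Fix a smooth radial function $0\le\chi\le1$, equal to $1$ for $|x|\le2$ and to $0$ for $|x|\ge3$, and put $\chi_r(x)=\chi(x/r)$. Let $N(r)$ be the largest number of users in a disc of radius $r$.

LEMMA 2. *Let $0<r\le1$, and let $\varphi$ vanish for $|x|\ge5r$. Suppose that $\varphi$ has an $L$-Lipschitz control function on the disc $|x|<10r$. Then, for any choice of signs,*

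$$\Big\|\sum_j\pm\varphi(\cdot-a^j)\Big\|\lesssim L\,N(r)/r.$$

*In particular, this holds for $\varphi=\chi_rh$ with $L\lesssim1$.*

*Proof.* Let $k$ be the control function, normalized by $k(0)=0$, and put $\tilde k=\chi_{3r}k$. Then $\operatorname{Lip}\tilde k\lesssim L$. As distributions, $\nabla^2\tilde k=\chi_{3r}\nabla^2k+E$, where $|E|\lesssim L/r$ and $E=0$ for $|x|>9r$. Also $\chi_{3r}\nabla^2k\succeq\pm\nabla^2\varphi$. Since $N(9r)\lesssim N(r)$, the function

$$\sum_j\tilde k(x-a^j)+CL\,N(r)\,r^{-1}|x|^2$$

is a control function of the required size.

For $\varphi=\chi_rh$, the same product rule shows that $\varphi+C|x|^2/r$ is convex. We may therefore take $k=\varphi+2C|x|^2/r$. □

## 3. Arbitrary User Locations

The lower bound in this section uses Aleksandrov's device of measuring the area of a gradient image.

THEOREM 1. *Let $h(x)=|x|$, let the $a^j$ be distinct points of $M^\circ$, and let the $q_j$ be continuously differentiable. Then*

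$$\Big(\sum_jC_j^2\Big)^{1/2}\le\|F\|\le2\sum_jC_j.$$

*When $q_j(t)=\alpha_j-t$, collinear users give $\|F\|=n$, whereas an $m\times m$ checkerboard of users, with $m$ even, gives $\|F\|\asymp\sqrt n$.*

*Proof.* The upper bound follows from (2).

Let $K$ be any control function. For one choice of sign, $\pm F(x)+C_j|x-a^j|$ is differentiable at $a^j$. Since $K\pm F$ is convex, $K'(a^j;y)-C_j|y|$ is sublinear in $y$, and so has a linear minorant. Thus $\partial K(a^j)$ contains a disc of radius $C_j$.

If $z$ is interior to this disc, then $a^j$ is the only minimizer of $K-\langle z,\cdot\rangle$. The $n$ discs therefore have disjoint interiors. They lie in a disc of radius $\operatorname{Lip}K$, and comparing areas gives the lower bound.

If the users are collinear, the slope of $K$ along their line jumps by at least $2$ at each of them. Hence $\operatorname{Lip}K\ge n$, and (2) attains this value.

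For the checkerboard, put $r=1/m$ and place users of alternating kinds at the centers of the $m^2$ cells of side $r$. By Lemma 2, the terms $\chi_rh$ contribute $O(m)$. The remainder $g=(1-\chi_r)h$ satisfies $|\nabla^4g(y)|\lesssim(|y|+r)^{-3}$.

Group the users in $2\times2$ blocks. A block contributes a mixed second difference of $\nabla^2g$ to the Hessian at $x$. If its distance from $x$ lies in $[lr,(l+1)r)$, this contribution is $O(r^{-1}(l+1)^{-3})$, and there are $O(l+1)$ such blocks. The Hessian of the remaining sum is thus $O(m)$, so $Cm|x|^2$ controls it. □

## 4. A D.C. Criterion in the Plane

We work on the torus $\mathbb T=R^2/(3Z)^2$, and $\int$ denotes the mean over $\mathbb T$. A smooth field $A$ of symmetric $2\times2$ matrices is called *admissible* if

$$A\succeq0,\qquad\sum_{\alpha,\beta}\partial_\alpha\partial_\beta A_{\alpha\beta}=0,\qquad\int\operatorname{tr}A=1.$$

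LEMMA 3. *Let $T$ be a continuous symmetric matrix field with $\int\langle A,T\rangle\le\Lambda$ for every admissible $A$. For each $\Lambda'>\Lambda$ there is a smooth $u$ on $\mathbb T$ such that $T\preceq\Lambda'I+\nabla^2u$.*

*Proof.* Otherwise the affine space $\{\Lambda'I+\nabla^2u-T\}$ misses the open cone of continuous positive definite fields. The Hahn–Banach theorem then gives a nonzero positive semidefinite matrix measure $A$ that annihilates all Hessians and satisfies $\int\langle A,T\rangle\ge\Lambda'\int\operatorname{tr}A$. Normalizing and mollifying $A$ produces an admissible field that violates the hypothesis. □

The next lemma is where dimension two is used. The skew-symmetric correction in its proof is familiar from homogenization (Avellaneda and Lin [2]). Determinant estimates for divergence-free positive tensors are developed by Serre [14]. Put $\{U,V\}=\partial_1U\,\partial_2V-\partial_2U\,\partial_1V$.

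LEMMA 4. *For every admissible $A$ there is a smooth $\omega$ with $\int\omega^2\le1/4$ such that, for all smooth $U,V$,*

$$\int\langle A\nabla U,\nabla V\rangle=-\int V\langle A,\nabla^2U\rangle+\int\omega\,\{U,V\}.\tag{3}$$

*Proof.* The vector field $\operatorname{div}A$ has zero divergence and zero mean. It therefore equals $(\partial_2\omega,-\partial_1\omega)$ for a periodic $\omega$ of mean zero. Two integrations by parts give (3).

The rows of

$$\tilde A=\begin{pmatrix}A_{11}&A_{12}-\omega\\A_{12}+\omega&A_{22}\end{pmatrix}$$

have zero divergence. Each is thus a constant vector plus a rotated periodic gradient. The Jacobian of a periodic map has mean zero, so

$$\int(\det A+\omega^2)=\int\det\tilde A=\det\int\tilde A=\det\int A\le\frac14.$$

Since $\det A\ge0$, the bound on $\omega$ follows. □

LEMMA 5. *Let $b_i=\operatorname{div}c_i$, $0\le i\le k$, where the $c_i$ are smooth vector fields on $\mathbb T$. If $2^i|c_i|\le y_i$ and $2^{-i}|\nabla b_i|\le y_i$ pointwise, then $\int(\sum_ib_i)^2\lesssim\int\sum_iy_i^2$.*

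*Proof.* For $i\le l$ we have $|\int b_ib_l|=|\int\langle\nabla b_i,c_l\rangle|\le2^{i-l}\int y_iy_l$. Use $2y_iy_l\le y_i^2+y_l^2$ and sum. □

THEOREM 2. *Let $F_0,F_1,\dots$ be $C^3$ functions on $\Omega=(-1,2)^2$, and put*

$$Z_i=\sum_{l=0}^32^{(2-l)i}|\nabla^lF_i|,\qquad\sigma^2=\sup_{x\in\Omega}\sum_iZ_i(x)^2.$$

*If $\sigma<\infty$, then $F=\sum_iF_i$ is d.c. on $M$, and $\|F\|\le C\sigma$ with an absolute constant $C$.*

*Proof.* Assume $\sigma>0$. The series converges uniformly, so by lower semicontinuity we may assume that it is finite. Multiply each $F_i$ by a fixed cutoff that equals $1$ on $M$ and has compact support in $\Omega$. This increases $\sigma$ by at most a constant factor, and lets us regard $F_i$ as a function on $\mathbb T$. Mollification does not increase $\sigma$, so we may also assume that the $F_i$ are smooth.

Fix $\alpha\in\{1,2\}$, and set $V_i=\partial_\alpha F_i$, $V=\sum_iV_i$ and $U_i=\sum_{l<i}V_l$. Then

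$$|V_i|\le2^{-i}Z_i,\quad|\nabla V_i|\le Z_i,\quad|\nabla^2V_i|\le2^iZ_i,\quad|\nabla^2U_i|\le\sum_{l<i}2^lZ_l\le2^i\sigma.\tag{4}$$

*Step 1. The function $U^*=\max_i|\nabla U_i|$ satisfies $\int(U^*)^2\lesssim\sigma^2$.*

Lemma 5, applied to each partial derivative of the $V_i$, gives $\int|\nabla V|^2\lesssim\sigma^2$. Let $P_i$ denote averaging over the disc of radius $2^{-i}$ centered at the given point. By (4), $|\nabla U_i-P_i\nabla U_i|\le\sigma$. By the divergence theorem,

$$|P_i\nabla(V-U_i)|\le2^{i+1}\sup|V-U_i|\le4\sigma.$$

Hence $U^*\le\sup_iP_i|\nabla V|+5\sigma$. The Hardy–Littlewood maximal inequality in $L^2$ completes the step.

*Step 2. The function $b=\sum_i\{U_i,V_i\}$ satisfies $\int b^2\lesssim\sigma^4$.*

We have $\{U_i,V_i\}=\operatorname{div}c_i$ with $c_i=V_i\,(-\partial_2U_i,\partial_1U_i)$. By (4), Lemma 5 applies with $y_i=C(U^*+\sigma)Z_i$. Thus

$$\int b^2\lesssim\sigma^2\int(U^*+\sigma)^2\lesssim\sigma^4.$$

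*Step 3. For every admissible $A$, $\int\langle A\nabla V,\nabla V\rangle\lesssim\sigma^2$.*

Expand the quadratic form by scales, as in a paraproduct, and apply (3) to the cross terms:

$$\int\langle A\nabla V,\nabla V\rangle=\sum_i\int\langle A\nabla V_i,\nabla V_i\rangle-2\sum_i\int V_i\langle A,\nabla^2U_i\rangle+2\int\omega b.$$

Since $|A|\le\operatorname{tr}A$, the first sum is at most $\sigma^2$. So is the absolute value of the second sum, because

$$\sum_i|V_i|\,|\nabla^2U_i|\le\sum_{l<i}2^{l-i}Z_lZ_i\le\sigma^2.$$

The last term is $O(\sigma^2)$ by Lemma 4, Step 2 and the Cauchy–Schwarz inequality.

*Step 4. Construction of the control function.*

Summing Step 3 over $\alpha$ gives $\int\langle A,(\nabla^2F)^2\rangle\lesssim\sigma^2$. By Lemma 3 there is a smooth periodic $u$ with

$$0\preceq(\nabla^2F)^2\preceq C\sigma^2I+\nabla^2u.$$

In particular $\partial_\alpha^2u\ge-C\sigma^2$, and periodicity gives $|\partial_\alpha u|\le3C\sigma^2$. Every symmetric matrix $S$ satisfies $\pm2\sigma S\preceq S^2+\sigma^2I$. Therefore

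$$K(x)=\frac{(C+1)\sigma}{4}|x|^2+\frac{u(x)}{2\sigma}$$

is a control function for $F$, and its Lipschitz constant on $M$ is $O(\sigma)$. □

The exponent $2$ in Theorem 2 cannot be raised, as the second half of the next statement shows.

COROLLARY. *Let $\eta$ be positive and nondecreasing on $(0,1]$. Consider the continuous functions on $R^2$ that, on every disc of radius $t\le1$, lie within $t^2\eta(t)$ of some polynomial of degree at most two. If*

$$\int_0^1\eta(t)^2\,\frac{dt}t<\infty,$$

*all these functions are d.c. on $M$. If the integral diverges and $\eta(t)/\sqrt t$ is nonincreasing, at least one of them is not.*

*Proof.* Choose a smooth kernel $\phi$, supported in the unit disc, whose convolution reproduces polynomials of degree at most two. Put $\phi_i=4^i\phi(2^i\cdot)$, $F_0=F*\phi_0$ and $F_i=F*(\phi_i-\phi_{i-1})$. Subtracting the approximating polynomial on a disc of radius $2^{1-i}$ gives $Z_i\lesssim\eta(2^{1-i})$ for $i\ge1$. Theorem 2 now applies.

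For the converse, take

$$F(x)=\sum_{i\ge1}\eta(2^{-i})4^{-i}\cos(2\pi2^ix_1).$$

On a disc of radius $t$, replace the terms with $2^{-i}\ge t$ by their quadratic Taylor polynomials and discard the others. The error is at most a constant times

$$t^3\sum_{2^{-i}\ge t}2^i\eta(2^{-i})+\sum_{2^{-i}<t}4^{-i}\eta(2^{-i})\lesssim t^2\eta(t).$$

So a positive multiple of $F$ belongs to the class. If $F$ were d.c. on $M$, its second derivative in $x_1$ would be a finite measure over a period. A lacunary Fourier–Stieltjes series has square summable coefficients [19, Chapter V], whereas $\sum_i\eta(2^{-i})^2=\infty$. □

## 5. Random User Locations

From now on the $a^j$ are independent and uniform in $M$, and $n$ is sufficiently large. With independent uniform signs $\epsilon_j$, define

$$R_n(\varphi)=\mathbb E\Big\|\sum_j\epsilon_j\varphi(\cdot-a^j)\Big\|.$$

We first estimate $R_n(h)$, and then return to fixed sets $J_1,J_2$.

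Write $h=r\,k(\theta)$ in polar coordinates. The *curvature measure* of $h$ is $\mu=k+k''$. Recall that a continuous positively homogeneous function is convex exactly when $k+k''\ge0$, and that $\Delta h$ is the measure $dr\,\mu(d\theta)$. Let $\mu=f\,d\theta+\mu_s$ be the Lebesgue decomposition. Since a gauge is not linear, $\mu\ne0$.

I. *Lower bounds.*

PROPOSITION 1. *Every gauge satisfies $R_n(h)\gtrsim\sqrt{n\log n}$. If $\mu_s\ne0$, then $R_n(h)\gtrsim n$. The $\ell_p$ norm satisfies $R_n(h)\gtrsim\sqrt n\log n$ for $p=3/2$, and $R_n(h)\gtrsim n^{2-p}$ for $1<p<3/2$.*

*Proof.* Put $M'=[1/4,3/4]^2$. Suppose first that $\mu_s\ne0$. The measure $\nu=dr\,\mu_s(d\theta)$ is carried by a Lebesgue null set $E$, and Fubini's theorem gives $\nu(E+y)=0$ for almost every $y$. Hence the translates of $\nu$ by the $a^j$ are almost surely mutually singular, and they cannot cancel. Each user in $M'$ contributes a fixed positive mass inside $M^\circ$. Lemma 1 gives $R_n(h)\gtrsim n$.

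Now let $\mu_s=0$, so that $\Delta h$ has density $X=f(\theta)/r$. We claim that, for every $\lambda>0$,

$$Q:=n\int_{[-1/4,1/4]^2}\min(X,\lambda)^2\,dy\ge\lambda^2\quad\Longrightarrow\quad R_n(h)\gtrsim\sqrt Q.\tag{5}$$

Fix $x\in M'$ and put $W=\sum_j\min(X(x-a^j),\lambda)^2$. Then $\mathbb EW\ge Q$, and

$$\mathbb EW^2\le(\mathbb EW)^2+\lambda^2\mathbb EW\le2(\mathbb EW)^2.$$

The inequalities of Khintchine and Hölder give

$$\mathbb E\Big|\sum_j\epsilon_jX(x-a^j)\Big|\gtrsim\mathbb E\sqrt W\ge\frac{(\mathbb EW)^{3/2}}{(\mathbb EW^2)^{1/2}}\ge\sqrt{Q/2}.$$

Integrating over $M'$ and applying Lemma 1 proves (5).

The density $f$ exceeds a positive constant on a set of positive measure. Thus $\lambda=\sqrt n$ gives $Q\gtrsim n\log n$.

For the $\ell_p$ norm and $0<y_1\le y_2$,

$$X(y)\ge\partial_1^2h(y)=(p-1)y_1^{p-2}y_2^p\,h(y)^{1-2p}\gtrsim y_1^{p-2}y_2^{1-p}.$$

If $p=3/2$, take $\lambda=\sqrt n$ and integrate over $n^{-1/2}\le y_1\le y_2\le1/4$. This gives $Q\gtrsim n\log^2n$. If $p<3/2$, then $X\ge\lambda:=cn^{2-p}$ on the rectangle $(0,8/n]\times[1/8,1/4]$. Its area is $1/n$, so $Q\ge\lambda^2$. □

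II. *Upper bounds.*

The letters $s,t$ will denote numbers of the form $2^{-i}$, $i\ge0$. Let $\rho$ be such a number with $\sqrt{(\log n)/n}\le\rho<2\sqrt{(\log n)/n}$. The Chernoff bound, applied to the $t^{-2}$ grid squares of side $t$, gives $\mathbb EN(t)\lesssim nt^2$ for $t\ge\rho$. In particular, Lemma 2 yields

$$R_n(\chi_\rho h)\lesssim\sqrt{n\log n}.\tag{6}$$

For $s\le t$, an *$(s,t,\kappa)$-bump* is a $C^4$ function $\varphi$ that vanishes outside $[-3s,3s]\times[-3t,3t]$ and satisfies

$$|\partial_1^\alpha\partial_2^\beta\varphi|\lesssim\kappa\,s^{2-\alpha}t^{-\beta}\qquad(\alpha+\beta\le4).$$

We also allow the two coordinates to be interchanged.

LEMMA 6. *Let $\varphi$ be an $(s,t,\kappa)$-bump.*

(a) *If $t\ge\rho$, then $R_n(\varphi)\lesssim\kappa\,nst$.*

(b) *If $nst\ge1$ and $\delta>0$, then $R_n(\varphi)\le C_\delta\,\kappa\sqrt{nst}\;t^{-\delta}$.*

*Proof.* (a) Let $u''$ be the indicator of $[-3s,3s]$, with $u'(0)=0$. Then $C\kappa[u(x_1)+(s/t)^2x_2^2]$ controls $\varphi$, and its Lipschitz constant on $|x|<10t$ is $O(\kappa s)$. Apply Lemma 2 with $r=t$.

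(b) Put $\Phi=\sum_j\epsilon_j\varphi(\cdot-a^j)$ and $\Lambda=\kappa\sqrt{nst}$, and fix $m>\max(2,2/\delta)$. Constants in this part may depend on $m$.

At a fixed point, each normalized derivative $s^{\alpha-2}t^\beta\partial_1^\alpha\partial_2^\beta\Phi$ of order two or three is a sum of $n$ independent symmetric variables. These are $O(\kappa)$, and each is nonzero with probability $O(st)$. By Rosenthal's inequality, the sum has $L^m$ norm $O(\Lambda)$.

Tile $M$ by $s\times t$ cells. For a cell $P$, let $Y_P$ be the largest absolute value on $P$ of the normalized second derivatives. The Sobolev embedding $W^{1,m}\subset L^\infty$, on the cell rescaled to a unit square, gives $\mathbb EY_P^m\lesssim\Lambda^m$. On $P$ we have

$$\pm\nabla^2\Phi\preceq2Y_P\operatorname{diag}(1,s^2/t^2).$$

Let $Y(x_1)$ be the maximum of $Y_P$ over the $1/t$ cells in the column of $x_1$, and let $Y^*$ be the maximum over all cells. Then $\mathbb EY(x_1)\lesssim\Lambda t^{-1/m}$ and $\mathbb EY^*\lesssim\Lambda(st)^{-1/m}$. If $u''=2Y$ and $u'(0)=0$, then $u(x_1)+(s/t)^2Y^*x_2^2$ controls $\Phi$. Its expected Lipschitz constant is at most a constant times

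$$\Lambda t^{-1/m}+\Lambda(s/t)^2(st)^{-1/m}\le2\Lambda t^{-2/m}.\qquad\square$$

LEMMA 7. *Let $\varphi_\nu$ be finitely many $(s_\nu,t_\nu,\kappa_\nu)$-bumps with $s_\nu\ge1/n$. Suppose that each point lies in $O(1)$ of their supports, and put*

$$B=\max_\nu\kappa_\nu,\qquad v=\max_s\sum_{\nu:\,s_\nu=s}\kappa_\nu^2s_\nu t_\nu.$$

*Then $R_n(\sum_\nu\varphi_\nu)\lesssim\sqrt{nv\log n}+B\log n$.*

*Proof.* For $0\le i\le k:=\lfloor\log_2n\rfloor$, let $\psi_i$ be the sum of the bumps with $s_\nu=2^{-i}$. We apply Theorem 2 to $F_i=\sum_j\epsilon_j\psi_i(\cdot-a^j)$.

Fix a multi-index $\gamma$ with $|\gamma|\le3$, and define vectors in $R^{k+1}$ by

$$\xi(x)=\big(2^{(2-|\gamma|)i}\partial^\gamma\psi_i(x)\big)_{i=0}^k,\qquad W(x)=\sum_j\epsilon_j\xi(x-a^j).$$

It suffices to bound $\mathbb E\sup_\Omega|W|$ for each $\gamma$.

Since the supports have bounded overlap, $|\xi|\lesssim B$, $|\nabla\xi|\lesssim nB$, and $\int_{R^2}\langle e,\xi\rangle^2\lesssim v$ for every unit vector $e$. For fixed $x$ and $e$, Bernstein's inequality gives

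$$\mathbb P\big\{|\langle e,W(x)\rangle|>C(\sqrt{nvz}+Bz)\big\}\le2e^{-z}\qquad(z>0).$$

Let $e$ range over a $1/2$-net of the unit sphere with at most $5^{k+1}\le5n^3$ points. Let $x$ range over an $n^{-2}$-net of $\Omega$ with $O(n^4)$ points. Since $\operatorname{Lip}W\lesssim n^2B$, the supremum of $|W|$ is at most twice the maximum of $|\langle e,W(x)\rangle|$ over these nets, plus $O(B)$. A union bound and integration in $z$ finish the proof. □

PROPOSITION 2. (a) *If $h$ is $C^4$ off the origin, then $R_n(h)\lesssim\sqrt{n\log n}$.*

(b) *If $\mu_s=0$, then $R_n(h)=o(n)$.*

(c) *For the $\ell_p$ norm, $R_n(h)$ is $O(n^{2-p})$ if $1<p<3/2$, $O(\sqrt n\log n)$ if $p=3/2$, and $O(\sqrt{n\log n})$ if $3/2<p<\infty$.*

*Proof.* Put $\vartheta_t=\chi_t-\chi_{t/2}$, which is supported in $t\le|x|\le3t$. On $M-M$ we have

$$h=\chi_\rho h+\sum_{\rho<t\le1}\vartheta_th,$$

and the first term is covered by (6).

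(a) The function $\vartheta_th$ is a $(t,t,1/t)$-bump. Apply Lemma 7 with $v=1$ and $B\le1/\rho$.

(b) Average the rotations of $h$ against the $m$th Fejér kernel. This gives a gauge $h_m$, smooth off the origin, whose curvature density $f_m$ tends to $f$ in $L^1$. The function

$$K(x)=\frac12\int_0^{2\pi}|x_1\sin\theta-x_2\cos\theta|\;|f-f_m|(\theta)\,d\theta$$

has curvature density $|f-f_m|(\theta)+|f-f_m|(\theta+\pi)$. It therefore controls $h-h_m$, and

$$R_n(h)\le R_n(h_m)+\frac n2\int_0^{2\pi}|f-f_m|\,d\theta.$$

Divide by $n$, let $n\to\infty$ using (a), and then let $m\to\infty$.

(c) Let $\zeta$ be a smooth even function, equal to $1$ near $0$ and supported in $[-1/2,1/2]$. Put

$$g_1(x)=(h(x)-|x_2|)\,\zeta(x_1/x_2),$$

with $g_1=0$ when $x_2=0$, and define $g_2$ by interchanging the coordinates. Then $g_0=h-g_1-g_2$ is positively homogeneous and smooth off the origin.

We have $h-|x_2|=|x_2|\Psi(|x_1/x_2|^p)$, where $\Psi(z)=(1+z)^{1/p}-1$ is smooth on $[0,1]$ and $\Psi(0)=0$. Hence, off the axes,

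$$|\partial_1^\alpha\partial_2^\beta g_1|\lesssim|x_1|^{p-\alpha}|x_2|^{1-p-\beta}\qquad(\alpha+\beta\le4).$$

The function $\vartheta_tg_1$ is the uniformly convergent sum, over $s\le t$, of the functions $\vartheta_s(x_1,0)\vartheta_t(x)g_1(x)$. On the support of such a term, $|x_1|\asymp s$ and $|x_2|\asymp t$. It is thus an $(s,t,\kappa)$-bump with

$$\kappa=s^{p-2}t^{1-p},\qquad\text{so that}\qquad\kappa\sqrt{st}=(s/t)^{p-3/2}.\tag{7}$$

The same applies to $g_2$, while $\vartheta_tg_0$ is a bump satisfying (7) with $s=t$. The supports of all these bumps have bounded overlap.

Set $\tau=\rho^2$ if $p>3/2$, and $\tau=1/n$ otherwise. By Lemma 6(a), the bumps with $st<\tau$ contribute at most a constant times

$$\sum_{\rho<t\le1}\ \sum_{s<\tau/t}n\,s^{p-1}t^{2-p}\lesssim n\tau^{p-1}\sum_{\rho<t\le1}t^{3-2p}.$$

This is $O(n\rho)$ for $p>3/2$, $O(\sqrt n\log n)$ for $p=3/2$, and $O(n^{2-p})$ for $p<3/2$, as required.

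The remaining bumps have $st\ge\tau\ge1/n$.

- If $p>3/2$, then (7) gives $B\le1/\rho$ and $v\lesssim1$. Lemma 7 bounds their contribution by $O(\sqrt{n\log n})$.
- If $p=3/2$, then $B\le\sqrt n$ and $v\lesssim\log n$. Lemma 7 gives $O(\sqrt n\log n)$.
- If $p<3/2$, use Lemma 6(b) with $\delta=3/2-p$. The contribution is at most a constant times

$$\sum_t\ \sum_{s\ge1/(nt)}\sqrt n\,(s/t)^{-\delta}t^{-\delta}\lesssim n^{1/2+\delta}\sum_tt^\delta\lesssim n^{2-p}.\qquad\square$$

III. *Fixed numbers of attracting and repelling users.*

Let $J_1,J_2$ be deterministic, and put $d=\big||J_1|-|J_2|\big|$. The next lemma is a standard symmetrization argument.

LEMMA 8. *Let $Y_j$ be independent copies of a random continuous function $Y$ on $M$, with $\sup|Y|$ and $\|Y\|$ bounded. Suppose that $\bar Y=\mathbb EY$ is not affine, and that $r_n=\mathbb E\|\sum_j\epsilon_jY_j\|$ satisfies $r_n/\sqrt n\to\infty$. Then $F=\sum_{J_1}Y_j-\sum_{J_2}Y_j$ satisfies $\mathbb E\|F\|\asymp d+r_n$, with constants depending on the law of $Y$. Moreover, $\|F\|/\mathbb E\|F\|\to1$ in probability.*

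*Proof.* Let $F'$ be an independent copy of $F$, built from functions $Y_j'$. Then $F-F'$ has the law of $\sum_j\epsilon_j(Y_j-Y_j')$. By Jensen's inequality,

$$d\|\bar Y\|\le\mathbb E\|F\|\le d\|\bar Y\|+\mathbb E\|F-F'\|\le d\|\bar Y\|+2r_n$$

and

$$2\mathbb E\|F\|\ge\mathbb E\|F-F'\|\ge\mathbb E\Big\|\sum_j\epsilon_j(Y_j-\bar Y)\Big\|\ge r_n-\sqrt n\,\|\bar Y\|.$$

These prove the first assertion. Changing one $Y_j$ changes $\|F\|$ by $O(1)$, so the Efron–Stein inequality gives $\operatorname{Var}\|F\|=O(n)$. Chebyshev's inequality proves the second. □

THEOREM 3. *Fix a gauge $h$, and let $F$ be given by (1) with $q_j(t)=\alpha_j-w_jt$. Let the $a^j$ be independent and uniform in $M$. Let the $w_j$ be independent of one another and of the $a^j$, with a fixed common law on $[0,2]$ of mean $1$. Then, as $n\to\infty$,*

$$\mathbb E\|F\|\asymp d+R_n(h),\qquad\frac{\|F\|}{\mathbb E\|F\|}\to1\ \text{in probability}.$$

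*Furthermore:*

(i) *$R_n(h)\gtrsim\sqrt{n\log n}$, and this is the exact order if $h$ is $C^4$ off the origin.*

(ii) *$R_n(h)=o(n)$ if the curvature measure of $h$ is absolutely continuous, and $R_n(h)\asymp n$ otherwise.*

(iii) *For the $\ell_p$ norm,*

$$R_n(h)\asymp\begin{cases}n^{2-p},&1\le p<3/2,\\ \sqrt n\,\log n,&p=3/2,\\ \sqrt{n\log n},&3/2<p<\infty.\end{cases}$$

*Proof.* Statements (i)–(iii) follow from Propositions 1 and 2 and the trivial bound $R_n(h)\lesssim n$. The case $p=1$ is contained in (ii).

Constants do not affect $\|F\|$, so we apply Lemma 8 to $Y_j=-w_jh(\cdot-a^j)$. The Laplacian of $\bar Y$ at $x$ is $-(\Delta h)(x-M)$, which is negative on $M^\circ$. Hence $\bar Y$ is not affine. Jensen's inequality and the contraction principle give $R_n(h)\le r_n\le2R_n(h)$, and (i) shows that $r_n/\sqrt n\to\infty$. □

Euclidean distance with weights uniform in $(0,2)$ is the model of Tables 6.1 and 6.2 of [17]. For the control function (2), $\Delta K(M^\circ)$ has expectation of order $n$ whatever $d$ is, and so does $\operatorname{Lip}K$. Thus (2) has optimal order when $d\asymp n$. When $d=0$, it exceeds the optimum by a factor of order $\sqrt{n/\log n}$.

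## 6. Extensions

Two further models of [17] can be treated in the same way. In both, $h(x)=|x|$.

PROPOSITION 3. *Let $q_j(t)=w_je^{-\theta_jt}$, where the $a^j$, $w_j$ and $\theta_j$ are independent and uniform in $M$, $(0,2)$ and $(0,3)$, respectively. Then $\mathbb E\|F\|\asymp d+\sqrt{n\log n}$.*

*Proof.* Write $q_j(t)=w_j-w_j\theta_jt+g_j(t)$, so that $g_j'(0)=0$. With $r=|x|$, the Hessian of $g_j(|x|)$ is

$$\frac{g_j'(r)}rI+\Big(g_j''(r)-\frac{g_j'(r)}r\Big)\frac{xx^T}{r^2}.$$

Both coefficients are uniformly bounded and Lipschitz on $[0,2]$, and the second vanishes at $0$. The Hessian is therefore uniformly bounded and Lipschitz on $M-M$.

Put $\Phi=\sum_j\epsilon_jg_j(|\cdot-a^j|)$. Then $\mathbb E\int_M|\nabla^l\Phi|^4\lesssim n^2$ for $l=2,3$. The Sobolev embedding gives $\mathbb E\sup_M|\nabla^2\Phi|\lesssim\sqrt n$, so $\mathbb E\|\Phi\|\lesssim\sqrt n$.

Treating the linear terms as in Theorem 3, we obtain $r_n\asymp\sqrt{n\log n}$ for $Y_j=q_j(|\cdot-a^j|)$. The mean $\bar Y$ takes equal values at the corners of $M$ and a larger value at the center, so it is not affine. Lemma 8 applies. □

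With limited distances, as in the limited distance and conditional problems of [17], balance gives no such saving.

PROPOSITION 4. *Let the $a^j$ be any distinct points of $M^\circ$, let $w_j>0$ and $0<d^j<1/2$, and put $F=\sum_j\pm w_j\min\{|x-a^j|,d^j\}$. Then, for any choice of signs,*

$$\|F\|\ge\frac\pi8\sum_jw_jd^j.$$

*Proof.* The singular part of $\Delta F$ is a signed sum of the arc length measures on the circles $|x-a^j|=d^j$, with weights $w_j$. Two of these circles share at most two points, so nothing cancels. At least a quarter of each circle lies in $M^\circ$. Apply Lemma 1. □

In particular, for linear $q_j$ and the radii $d^j\in(1/4,1/2)$ used in [17], the decomposition supplied by Lemma 5 of that paper, with $C_j=w_j$, is optimal up to an absolute constant.

## 7. Concluding Remarks

We have found the order of the smallest d.c. decomposition of the random Weber objective for smooth gauges, for all $\ell_p$ norms, and for all gauges with singular curvature. In each of these cases it matches the order of the total variation of $\Delta F$, which every decomposition must carry. For the remaining gauges we have shown only that, in the balanced case, the order is at least $\sqrt{n\log n}$ and is $o(n)$.

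The results concern the size of decompositions, not the iteration count of an adaptive algorithm. The control function in Theorem 2 comes from a separation argument, and we do not give a fast method for computing it. We also do not know whether Theorem 2 holds in three or more variables, where the proof of Lemma 4 is no longer available.

## References

1. Ahmadi, A. A. and Hall, G. (2018), DC decomposition of nonconvex polynomials with algebraic techniques, *Mathematical Programming* **169**, 69–94.
2. Avellaneda, M. and Lin, F.-H. (1989), Compactness methods in the theory of homogenization II: equations in non-divergence form, *Communications on Pure and Applied Mathematics* **42**, 139–172.
3. Blanquero, R. and Carrizosa, E. (2009), Continuous location problems and Big Triangle Small Triangle: constructing better bounds, *Journal of Global Optimization* **45**, 389–402.
4. Bomze, I. M. and Locatelli, M. (2004), Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches, *Computational Optimization and Applications* **28**, 227–245.
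5. Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press, Oxford.
6. Brandenburg, M.-C., Grillo, M. and Hertrich, C. (2024), Decomposition polyhedra of piecewise linear functions, arXiv:2410.04907.
7. Chen, P., Hansen, P., Jaumard, B. and Tuy, H. (1992), Weber's problem with attraction and repulsion, *Journal of Regional Science* **32**, 467–486.
8. Drezner, Z. and Suzuki, A. (2004), The Big Triangle Small Triangle method for the solution of nonconvex facility location problems, *Operations Research* **52**, 128–135.
9. Dudley, R. M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* **10**, 227–236.
10. Hartman, P. (1959), On functions representable as a difference of convex functions, *Pacific Journal of Mathematics* **9**, 707–713.
11. Maranas, C. D. and Floudas, C. A. (1994), A global optimization method for Weber's problem with attraction and repulsion, in *Large Scale Optimization: State of the Art*, Kluwer, Dordrecht.
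12. Pirani, F. M. (2026), DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.
13. Prudnikov, I. M. (2012), The necessary and sufficient conditions for representing Lipschitz bivariate functions as a difference of two convex functions, arXiv:1204.1727.
14. Serre, D. (2018), Divergence-free positive symmetric tensors and fluid dynamics, *Annales de l'Institut Henri Poincaré C* **35**, 1209–1234.
15. Siahkamari, A., Gangrade, A., Kulis, B. and Saligrama, V. (2020), Piecewise linear regression via a difference of convex functions, arXiv:2007.02422.
16. Stein, E. M. and Zygmund, A. (1964), On the differentiability of functions, *Studia Mathematica* **23**, 247–283.
17. Tuy, H., Al-Khayyal, F. and Zhou, F. (1995), A d.c. optimization method for single facility location problems, *Journal of Global Optimization* **7**, 209–227.
18. Veselý, L. and Zajíček, L. (1989), Delta-convex mappings between Banach spaces and applications, *Dissertationes Mathematicae* **289**, 1–52.
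19. Zygmund, A. (1959), *Trigonometric Series*, Vol. I, second edition, Cambridge University Press, Cambridge.
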